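# Extended Formulations and Split Cuts for Metric Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much can be gained in metric capacitated facility location by building an extended formulation and applying a fixed family of split cuts to it. For $n$ facilities of capacity $U$ and $n$ unit demands, the textbook relaxation has integrality gap at most $U$. We prove that a linear relaxation whose constraints do not depend on the costs needs size $\exp(\Omega(\varepsilon^6n/U^{13}))$ to achieve a gap below $U/(1+\varepsilon)$, whatever auxiliary variables it uses. The situation changes if the constraints may depend on the metric, though still not on the opening costs. For $m$ facilities, $n$ customers and integer data, with capacities and total demands at most $D$, we construct an extended formulation of size $(mnD)^{O(\log m)}$ with additional 0–1 variables. One round of single-variable split cuts on it leaves a gap of at most 300. This guarantee holds for any number of demand scenarios, with each scenario extended and cut separately.

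**Keywords.** Capacitated facility location, Extended formulations, Split cuts, Two-stage stochastic integer programs

## 1 Introduction

We consider the two-stage stochastic capacitated facility location problem

$$\min\Big\{fx+\sum_{k\in\mathcal K}\mathsf p_k\,cy^k\ :\ x\in\{0,1\}^I,\ (x,y^k)\in P_k\text{ for all }k\in\mathcal K\Big\},\tag{1}$$

where

$$P_k=\Big\{(x,y)\in[0,1]^I\times\mathbb R_+^{I\times J}:\ \sum_i y_{ij}=\lambda_j^k\ \ (j\in J),\quad \sum_j y_{ij}\le s_ix_i\ \ (i\in I)\Big\}.$$

Here $I$ is a set of $m$ facilities with opening costs $f_i\ge0$ and capacities $s_i$, and $J$ is a set of $n$ customers. Scenario $k$ has probability $\mathsf p_k$ and demands $\lambda^k$. Throughout, $c$ is a metric on $I\cup J$, with zero distances allowed, and the problem is assumed feasible.

Bodur, Dash, Günlük and Luedtke [7] showed that split cuts can be stronger when they are derived in an extended space and then projected. They call this approach *cut-and-project*, and it was most effective in their experiments on capacitated facility location. They end by suggesting that extended formulations be built for the purpose of making a fixed class of cuts strong. We study what that suggestion can achieve for (1).

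The question is unresolved even for one scenario. Local search gives a 5-approximation [3], but the textbook relaxation has unbounded integrality gap. An, Singh and Svensson [1] found a relaxation with constant gap, and Kao [13] improved the constant. That relaxation has exponential size, and [1] asks for one that can be solved in polynomial time. Kolliopoulos and Moysoglou [14, 15, 16] excluded several restricted kinds of small relaxations. To our knowledge, no superpolynomial lower bound was known for general extended formulations. Nor was a relaxation of subexponential size known that has constant gap for all opening costs.

We prove one result of each kind.

* **Constraints that ignore the costs (Theorem 1).** With $n$ facilities of capacity $U$ and $n$ unit demands, a gap below $U/(1+\varepsilon)$ requires size $\exp(\Omega(\varepsilon^6n/U^{13}))$. The textbook relaxation already achieves $U$. In particular, polynomial size forces a gap of $n^{\Omega(1)}$ for a suitable $U$.
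* **Constraints that use the metric (Theorem 2).** Suppose capacities and demands are integers, and capacities and total demands are at most $D$. Then each $P_k$ has an extended formulation of size $(mnD)^{O(\log m)}$, independent of $f$, on which one round of single-variable split cuts gives gap at most 300 for (1). For unit demands this size is quasi-polynomial. We do not obtain polynomial size.

Section 2 proves the lower bound and Section 3 gives the construction. Section 4 describes the earlier work behind the proofs, and Section 5 lists open questions.

## 2 Formulations That Ignore the Costs

In this section we first state the lower bound and its consequence for split cuts. We then describe the hard instances and give the proof.

### 2.1 Relaxations and split cuts

Let $\mathrm{CFL}(n,U)$ be the feasible set of (1) with one scenario, $n$ facilities of integer capacity $U$, and $n$ customers of unit demand. A *relaxation of size $R$* is a polyhedron in variables $(x,y,w)$, given by $R\ge1$ inequalities and any number of equations, whose projection contains $\mathrm{CFL}(n,U)$.

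The textbook relaxation has gap at most $U$. Indeed, it has an optimal solution with $y$ integral and $x_i=\sum_jy_{ij}/U$. Opening all facilities used by this solution multiplies the opening cost by at most $U$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $U\ge2$, $0<\varepsilon<1$ and*
$$\ln(R+1)\le c_0\,\varepsilon^6n/U^{13}.$$
*For every relaxation of $\mathrm{CFL}(n,U)$ of size $R$, there are opening costs and a metric, both with values in $\{0,1\}$, for which the optimal value is at least $1$ and the value of the relaxation is at most $(1+\varepsilon)/U$.*

A *split set* is a set $S=\{\gamma<\pi z<\gamma+1\}$, where $\pi$ and $\gamma$ are integral and $\pi$ is supported on the integer variables. The split cuts from $S$ for a polytope $Q$ are the inequalities valid for $\operatorname{conv}(Q\setminus S)$. Auxiliary variables may be declared integer, provided every feasible solution has a lift in which they are integral.

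**Corollary 1.** *Start from a bounded relaxation of size $R$ and apply $r$ rounds of split cuts. Suppose each round uses at most $N$ split sets, chosen independently of the costs. If $\ln(R+2)+r\ln(3N)\le c_0\varepsilon^6n/U^{13}$, then the conclusion of Theorem 1 holds for the result.*

*Proof.* If $Q$ is the projection of a polytope of size $R$, then $\operatorname{conv}(Q\setminus S)$ is the projection of one of size $2(R+2)$ [2]. Hence a round multiplies $R+2$ by at most $3N$. □

### 2.2 The hard instances

Set
$$\theta=\frac{\varepsilon}{6U},\quad \kappa=\Big\lceil\frac{100U^2}{\theta}\Big\rceil,\quad \zeta=\frac{\theta}{12U\kappa},\quad M=\Big\lfloor\frac{n}{\kappa U^2}\Big\rfloor,\quad \alpha=\frac{24\ln(R+1)}{M}.$$
We have $\kappa U^2=O(U^5/\varepsilon)$ and $\theta^3\zeta=\Omega(\varepsilon^5/U^8)$. For small enough $c_0$ it follows that $M\ge1$ and
$$64\alpha/(\theta^2\zeta)\le\theta.\tag{2}$$

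We group facilities and customers into disjoint *objects* of two types. A *hub* is a facility together with $U$ customers. A *slot* is a facility together with $U-1$ customers, so it has one unit of spare capacity. A *packet* is a set of one hub and $U$ slots. A set of objects is *deficient* if it has $h$ hubs and $Uh-1$ slots for some $h\ge1$.

We use a deficient set $C$ with $\kappa$ hubs, called the *core*, and $M-1$ *blocks*. Each block is an ordered list of $\kappa-2$ disjoint packets. The core and the blocks are disjoint and contain at most $M\kappa U^2\le n$ customers. At least as many facilities as customers are left over.

*Solutions.* A collection $\Pi$ of disjoint packets defines a feasible solution. In each packet of $\Pi$ the hub is closed, and its customers are sent one each to the $U$ slots by a fixed rule. All other facilities are open. All other customers use the facility of their own object, or a private leftover facility.

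*Costs.* A deficient set $W$ defines a cost vector. The objects of $W$ are placed at one point, and everything else at a second point at distance 1. Hubs in $W$ cost 1 to open, and all other facilities are free. The demand in $W$ exceeds the capacity of its slots by one, so the optimal value is at least 1.

If each packet of $\Pi$ is either contained in $W$ or disjoint from it, then
$$\operatorname{cost}(W,\Pi)=\text{the number of hubs of }W\text{ that lie in no packet of }\Pi.\tag{3}$$

Let $\rho$ be the minimum of 1 and the values of the relaxation over all deficient $W$. We must show $\rho\le(1+\varepsilon)/U$, and we may assume $\rho>0$. As in Yannakakis [22], Farkas' lemma gives nonnegative numbers with
$$\operatorname{cost}(W,\Pi)-\rho=\sum_{r=0}^R a_r(W)\,b_r(\Pi).\tag{4}$$
Here $b_0=1$, and $b_r(\Pi)$ is the slack of inequality $r$ at a fixed lift of the solution $\Pi$.

### 2.3 Averaging over the blocks

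Give each block an independent uniform label $\tau_t\in\{\mathsf A,\mathsf B\}$, and then an independent random *state* as follows.

* Label $\mathsf A$: the solution uses all packets of the block. The whole block joins the deficient set with probability $1/2$.
* Label $\mathsf B$: the block stays outside the deficient set. The solution uses all of its packets, none of them, or only the first, each with probability $1/3$.

By (3), the blocks never add to the cost. Let $W'$ be the union of the blocks that join the deficient set, and let $\Pi'$ be the collection of packets used. Given $\tau$, these two are independent.

Let $g$ be an independent, uniformly random permutation of the objects that maps hubs to hubs and slots to slots. For a deficient $W\subseteq C$ and a collection $\Pi$ of disjoint packets in $C$, define
$$u_W(g,\tau,r)=\mathbb E\big[a_r(g(W\cup W'))\mid g,\tau\big],\qquad v_\Pi(g,\tau,r)=\mathbb E\big[b_r(g(\Pi\cup\Pi'))\mid g,\tau\big].$$
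We write $\int$ for expectation over $(g,\tau)$ and summation over $r$. For a single packet $\beta$ we write $v_\beta$ for $v_{\{\beta\}}$.

Call a deficient subset of $C$ *small* if it has exactly two hubs. By (3) and (4), for every small $\sigma$ and every packet $\beta\subseteq\sigma$,
$$\int u_Cv_\emptyset=\kappa-\rho,\qquad\int u_\sigma v_\emptyset=2-\rho,\qquad\int u_\sigma v_\beta=1-\rho.\tag{5}$$

The next lemma says that these functions hardly react to changes outside a small set.

**Lemma 1.** *Let $\sigma$ be small, let $\Pi$ be a partition of $C\setminus\sigma$ into packets, and let $\beta\in\Pi$. Then each of*
$$\int(\sqrt{u_\sigma}-\sqrt{u_C})^2v_\Pi,\qquad\int u_\sigma(\sqrt{v_\Pi}-\sqrt{v_\emptyset})^2,\qquad\int u_\sigma(\sqrt{v_\emptyset}-\sqrt{v_\beta})^2$$
*is at most $\alpha$.*

*Proof.* Regard $C\setminus\sigma$ as block number $M$, with packets $\Pi$ and first packet $\beta$. Draw $g$, and draw labels $\tau$ and states $X_1,\dots,X_M$ for all $M$ blocks. Always put $\sigma$ in the deficient set. After applying $g$, we obtain a cost vector and a solution of cost exactly 2. By (4), we may then draw $r$ with probability $a_rb_r/(2-\rho)$.

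The states are independent given $(g,\tau)$. Writing $\mathrm I$ for mutual information, we get
$$\ln(R+1)\ge \mathrm I(r;X_1,\dots,X_M\mid g,\tau)\ge\sum_{t=1}^M\mathrm I(r;X_t\mid g,\tau).$$
The $M$ terms are equal, because exchanging two blocks does not change the law of $g$. Hence, conditioned on either value of $\tau_M$, the last term is at most $2\ln(R+1)/M$.

Consider the law of $(g,\tau_1,\dots,\tau_{M-1},r)$ given $\tau_M$ and $X_M$. Up to the factor $1/(2-\rho)$, its density is

* $u_\sigma v_\Pi$ or $u_Cv_\Pi$ when $\tau_M=\mathsf A$;
* $u_\sigma v_\Pi$, $u_\sigma v_\emptyset$ or $u_\sigma v_\beta$ when $\tau_M=\mathsf B$.

In each case the information is the average Kullback–Leibler divergence of these two or three densities $F$ from their mean $\bar F$. Each divergence is at least $\int(\sqrt F-\sqrt{\bar F})^2$. So two densities $F,F'$ from the same case satisfy
$$\int(\sqrt F-\sqrt{F'})^2\le2\int(\sqrt F-\sqrt{\bar F})^2+2\int(\sqrt{F'}-\sqrt{\bar F})^2\le\frac{12\ln(R+1)}M.$$
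Multiplying by $2-\rho\le2$ proves the lemma. □

### 2.4 Proof of the lower bound

From now on, $(\sigma,\beta)$ denotes a uniformly random small set together with a uniformly random packet inside it. The packet $\beta$ is then uniform among the packets of $C$.

**Lemma 2.** *Let $\mathcal G$ be a family of small sets and $\mathcal H$ a family of packets of $C$. Suppose $\Pr[\beta\in\mathcal H,\ \beta\cap\sigma'=\emptyset]\le\zeta$ for every fixed $\sigma'\in\mathcal G$. Then there is an object $o$ such that*
$$\Pr[\sigma\in\mathcal G,\ \beta\in\mathcal H,\ o\notin\beta]\le\theta/(2\kappa).$$

*Proof.* A given object lies in $\sigma$ with probability at most $2/\kappa$. Hubs and slots are sampled independently of each other and without replacement. So two given objects both lie in $\sigma$ with probability at most $4/\kappa^2$, and the same holds for $\beta$. This settles the case where $\mathcal G$ is empty, and the case where two objects are common to all its members.

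Otherwise let $o$ be the object common to all members of $\mathcal G$, or any object if there is none. Fix $\sigma_0\in\mathcal G$. For each $e\in\sigma_0\setminus\{o\}$, fix $\sigma_e\in\mathcal G$ with $e\notin\sigma_e$. A small set has $2U+1$ objects, so we have fixed at most $2U+2$ sets.

Suppose $\beta\in\mathcal H$ and $o\notin\beta$. Either $\beta$ misses one of the fixed sets, or it contains some $e\in\sigma_0\setminus\{o\}$ and also an object of $\sigma_e$. The probability is therefore at most
$$(2U+2)\zeta+\frac{4(2U+1)^2}{\kappa^2}\le3U\zeta+\frac{25U^2}{\kappa^2}\le\frac{\theta}{2\kappa}.\qquad\square$$

*Proof of Theorem 1.* For $a,b\ge0$, write $a\sim b$ if each is at most $1+\theta$ times the other. If $a\not\sim b$, then $(\sqrt a-\sqrt b)^2\ge\theta^2\max\{a,b\}/16$.

Put $\alpha'=16\alpha/\theta^2$. Fix a small set $\sigma'$ and a packet $\beta'\subseteq C\setminus\sigma'$, and extend $\beta'$ to a partition $\Pi$ of $C\setminus\sigma'$ into packets. Lemma 1 gives
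$$\int u_{\sigma'}v_\emptyset\,\mathbf 1[v_{\beta'}\not\sim v_\emptyset]\le\alpha'\tag{6}$$
and
$$\int u_{\sigma'}v_\emptyset\,\mathbf 1[u_{\sigma'}\not\sim u_C]\le\int u_{\sigma'}v_\emptyset\,\mathbf 1[v_\Pi\not\sim v_\emptyset]+2\int u_{\sigma'}v_\Pi\,\mathbf 1[u_{\sigma'}\not\sim u_C]\le3\alpha'.\tag{7}$$

At each point $(g,\tau,r)$, let $\mathcal H$ consist of the packets $\beta'\subseteq C$ with $v_{\beta'}\not\sim v_\emptyset$. Let $\mathcal G$ consist of the small sets $\sigma'$ with $u_{\sigma'}\sim u_C$ and $\Pr[\beta\in\mathcal H,\ \beta\cap\sigma'=\emptyset]\le\zeta$. Let $o$ be the object given by Lemma 2. It depends on $(g,\tau,r)$ but not on $(\sigma,\beta)$.

By (6), (7), Markov's inequality and (2), every small $\sigma'$ satisfies
$$\int u_{\sigma'}v_\emptyset\,\mathbf 1[\sigma'\notin\mathcal G]\le3\alpha'+\alpha'/\zeta\le\theta.\tag{8}$$

We estimate $Y=\mathbb E_{\sigma,\beta}\int u_\sigma v_\emptyset\,\mathbf 1[\beta\in\mathcal H]$ in two ways. If $\beta\notin\mathcal H$, then $v_\emptyset\le(1+\theta)v_\beta$. Hence (5) gives
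$$Y\ge(2-\rho)-(1+\theta)(1-\rho)\ge1-\theta.$$

For an upper bound, we cover the event $\beta\in\mathcal H$ by three events.

* The event $\sigma\notin\mathcal G$ contributes at most $\theta$, by (8).
* The event $o\in\beta$ contributes at most $\frac{U}{2U-1}(2-\rho)$. Indeed, given $\sigma$, the packet $\beta$ takes one of its two hubs and $U$ of its $2U-1$ slots.
* The event $\sigma\in\mathcal G,\ \beta\in\mathcal H,\ o\notin\beta$ contributes at most $\frac{\theta}{2\kappa}\cdot2\int u_Cv_\emptyset\le\theta$. Here we use Lemma 2, and $u_\sigma\le2u_C$ for $\sigma\in\mathcal G$.

Therefore $\frac U{2U-1}(2-\rho)\ge1-3\theta$. This gives $\rho\le1/U+6\theta=(1+\varepsilon)/U$. □

Corollary 1 needs the split sets to be independent of the costs. Once $W$ is known, a single split on the number of open hubs in $W$ raises the bound to 1.

## 3 Formulations That Use the Metric

In this section $m\ge2$, the capacities are positive integers, and the demands are nonnegative integers. The number $D$ bounds every capacity and the total demand of every scenario. We first build the formulation, whose new 0–1 variables record hash values of the set of open facilities. We then describe the effect of splitting on these variables and show how to round.

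### 3.1 The extended formulation

Let $\mathcal Z$ be the family of all sets
$$\{e\in I:\ c_{ve}+\Gamma/s_e\le r\},\qquad v\in I\cup J,\quad\Gamma\ge0,\quad r\in\mathbb R.$$
It contains $\emptyset$. For fixed $v$, these sets are cut out by half-planes from the $m$ points $(c_{ve},1/s_e)$. Hence $|\mathcal Z|=O((m+n)m^2)$. The formulation depends on the metric only through $\mathcal Z$.

Let $\eta=1/(4000mD)$, and let $\mathbb F$ be the smallest prime field with $|\mathbb F|\ge2m^2|\mathcal Z|/\eta$. Place the facilities at distinct leaves of a complete binary tree of height $H=\lceil\log_2m\rceil$.

Given $Z\in\mathcal Z$, a seed $\omega\in\mathbb F^H$ and $x\in\{0,1\}^I$, we assign values in $\mathbb F$ to the nodes. Leaf $e\in Z$ has value $x_e$, and the other leaves have value 0. A node of height $t$ whose children have values $(a,a')$ has value $a+\omega_ta'$.

For a polytope $P$, let $\operatorname{cone}(P)=\{t(1,z):t\ge0,\ z\in P\}$. We write $|\cdot|$ for the first coordinate $t$, and we extend affine functions on $P$ linearly to this cone. Put $\xi=(1,x,y)$. The polytope $Q_k$ is obtained from $P_k$ by adding the following variables and constraints.

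1. For each $Z$, each node of height $t\ge1$ and each *prefix* $(\omega_1,\dots,\omega_{t-1})$, we add a probability vector on $\mathbb F^2$, describing the values of the node's children. For each $\omega_t$, its image under $(a,a')\mapsto a+\omega_ta'$ is called the distribution of the node. Its two marginals must equal the distributions of the two children. The distribution of a leaf $e\in Z$ has mass $x_e$ at 1 and $1-x_e$ at 0. Other leaves have all their mass at 0.
2. For each $Z$, $\omega$ and $a\in\mathbb F$, we add a variable $h=h(Z,\omega,a)$ equal to the mass of $a$ in the distribution of the root. These variables are declared integer.
3. For each such $h$, we add a vector $\xi^h$ with $|\xi^h|=h$, $\ \xi^h\in\operatorname{cone}(P_k)$ and $\xi-\xi^h\in\operatorname{cone}(P_k)$.

The size of $Q_k$ is $(mnD)^{O(\log m)}$, and its projection on $(x,y)$ is exactly $P_k$. To lift a point of $P_k$, use the distributions induced by independent bits with means $x_e$, and set $\xi^h=h\xi$. If $x$ is binary, then so is every $h$ in this lift.

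One round of single-variable split cuts, followed by projection, gives
$$\widehat P_k=\operatorname{Proj}_{(x,y)}\Big(\bigcap_h\operatorname{conv}\big(Q_k\setminus\{0<h<1\}\big)\Big).$$
This set contains every point of $P_k$ with binary $x$. By [2], it is the projection of a polytope of size $(mnD)^{O(\log m)}$.

**Theorem 2.** *Under the assumptions of this section, let $f\ge0$ and let $(\bar x,\bar y^k)\in\widehat P_k$ for all $k\in\mathcal K$. Then there is a set $S\subseteq I$ with $\sum_{i\in S}f_i\le300f\bar x$ that can serve every scenario $k$ at cost at most $300\,c\bar y^k$. In particular, replacing each $P_k$ by $\widehat P_k$ gives a linear relaxation of (1) with gap at most 300.*

### 3.2 The effect of the split cuts

Fix a scenario and drop the index $k$. For $L\subseteq I$, let $d_e=1-x_e$ if $e\in L$, and $d_e=x_e$ otherwise. The next lemma lets us approximately condition a point of $\widehat P$ on the event that $x$ agrees with $L$ on $Z$. It also makes these conditionings consistent across different sets $Z$.

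**Lemma 3.** *Let $\bar\xi=(1,\bar x,\bar y)$ with $(\bar x,\bar y)\in\widehat P$, and let $L\subseteq I$. There are vectors $\xi^Z$, $Z\in\mathcal Z$, with $\xi^\emptyset=\bar\xi$ and $\xi^Z,\ \bar\xi-\xi^Z\in\operatorname{cone}(P)$, such that:*

*(a) $\sum_{e\in Z}d_e(\xi^Z)\le\eta$ for all $Z$;*

*(b) for all $Z,Z'$ and every affine function $b$ with $0\le b\le1$ on $P$,*
$$b(\xi^Z)\le b(\xi^{Z'})+\eta+\sum_{e\in Z'\setminus Z}d_e(\xi^Z).$$

*Proof.* Let $z$ be a lift of $(\bar x,\bar y)$ that satisfies the split cuts. For given $Z$ and $\omega$, call a value of a node *correct* if it is the value computed from the incidence vector of $L$. Let $\mathrm{wrong}_\nu$ be the mass of the incorrect values at node $\nu$. Let $\mathrm{coll}_\nu$ be the mass of those pairs of child values that differ from the correct pair but give the correct value at $\nu$. Both are nonnegative linear functions on $\operatorname{cone}(Q)$.

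If $\nu$ has children $\nu'$ and $\nu''$, then
$$\mathrm{wrong}_{\nu'}\le\mathrm{wrong}_\nu+\mathrm{coll}_\nu,\qquad\mathrm{wrong}_\nu\le\mathrm{wrong}_{\nu'}+\mathrm{wrong}_{\nu''}.$$
Consequently,
$$d_e\le\mathrm{wrong}_{\rm root}+\sum_\nu\mathrm{coll}_\nu\quad(e\in Z),\qquad\mathrm{wrong}_{\rm root}\le\sum_{e\in Z}d_e.\tag{9}$$

At a node of height $t$, neither the distribution of pairs nor the correct pair depends on $\omega_t$. An incorrect pair gives the correct value for at most one $\omega_t$. So the average of $\mathrm{coll}_\nu(z)$ over all seeds is at most $1/|\mathbb F|$. There are fewer than $2m$ internal nodes. We can therefore fix a seed with $\sum_\nu\mathrm{coll}_\nu(z)\le\eta/m$ for every $Z$.

For this seed, let $h$ be the variable of the correct root value for $Z$, and set $\xi^Z=\xi^h(z)$. If $Z=\emptyset$, then (9) gives $h=1$, so $\xi^\emptyset=\bar\xi$.

The split on $h$ gives $(1,z)=z_0+z_1$ with $z_0,z_1\in\operatorname{cone}(Q)$, $h(z_0)=0$ and $h(z_1)=|z_1|$. The constraints in item 3 force $\xi^h(z_0)=0$ and $\xi^h(z_1)=\xi(z_1)$. Thus $\xi^Z=\xi(z_1)$. At $z_1$ we have $\mathrm{wrong}_{\rm root}=0$ and $\mathrm{coll}_\nu(z_1)\le\mathrm{coll}_\nu(z)$. Now (9) gives (a).

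For (b), let $h'$ be the corresponding variable for $Z'$, and write
$$\xi^Z=\xi^{h'}(z_1)+(\xi-\xi^{h'})(z_1).$$
The value of $b$ on the first term is at most $b(\xi^{Z'})$, because $\xi^{h'}(z_0)\in\operatorname{cone}(P)$. The second term lies in $\operatorname{cone}(P)$, so the value of $b$ on it is at most its first coordinate. That coordinate is $\mathrm{wrong}_{\rm root}(z_1)$ for the set $Z'$. By (9) it is at most $\sum_{e\in Z'}d_e(\xi^Z)$. Applying (a) finishes the proof. □

### 3.3 Choosing the facilities

Let $\delta=1/150$, $L=\{i:\bar x_i\ge\delta\}$ and $N=I\setminus L$. The *mass* of a set of facilities is the sum of its values $\bar x_i$. The set $S$ below does not depend on the demands.

**Lemma 4.** *There is a set $S\supseteq L$ with $\sum_{i\in S}f_i\le2f\bar x/\delta$ and the following property. For every nonnegative 1-Lipschitz function $p$ on $I\cup J$, there is a partition $N=N_1\cup N_2$ such that:*

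*(a) $\sum_{i\in N_1}\bar x_is_ip_i\le21\delta\sum_{l\in S\setminus L}s_lp_l$;*

*(b) for every $j\in J$, the set $\{i\in N_2:c_{ij}\le p_j/13\}$ has mass less than $\delta$.*

*Proof.* Consider the sets $\{i\in N:c_{ij}\le t,\ s_i\ge s\}$, where $j\in J$, the radius $t$ is one of the distances, and $s$ is one of the capacities. Call such a set *heavy* if its mass is at least $\delta$.

Process the heavy sets $E$ by nondecreasing radius. For each, raise a price $\alpha_E$ from zero until some $i\in E$ is *tight*, meaning $\sum_{E'\ni i}\alpha_{E'}=f_i$. The price stays zero if $E$ already has a tight member. Then scan the tight facilities by nonincreasing capacity. Add each to a set $A$, unless it shares a set of positive price with a facility already in $A$. Every set of positive price meets $A$ at most once, so
$$\sum_{l\in A}f_l\le\sum_E\alpha_E\le\frac1\delta\sum_E\alpha_E\sum_{i\in E}\bar x_i\le\frac1\delta\sum_{i\in N}f_i\bar x_i.$$

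A heavy set with parameters $(j,t,s)$ has a tight member once it has been processed. All sets of positive price containing that member have radius at most $t$. Hence
$$\text{some }l\in A\text{ has }s_l\ge s\text{ and }c_{lj}\le3t.\tag{10}$$

For $i\in N$, let $l(i)$ be a nearest member of $A$ of capacity at least $s_i$, if one exists. For each $l\in A$ and each integer $a$, list the facilities with $l(i)=l$ and $2^a\le s_i<2^{a+1}$ by nondecreasing distance from $l$. Cut each list into consecutive *full* bundles of mass in $[\delta,2\delta)$, possibly followed by one bundle of smaller mass. Let $B$ contain a cheapest member of each full bundle. Its cost is at most $\sum_{i\in N}f_i\bar x_i/\delta$. So $S=L\cup A\cup B$ has the required cost.

Given $p$, let $N_1$ consist of the $i\in N$ for which $l(i)$ exists and $c_{i\,l(i)}\le p_i/3$. Let $N_2=N\setminus N_1$.

Suppose (b) fails for $j$. Put $t=p_j/13$, and let $i$ have the least capacity in the offending set. Then (10) gives $c_{i\,l(i)}\le4t$, while $p_i\ge12t$. So $i\in N_1$, a contradiction.

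For (a), first consider a bundle that is not the first in its list. Let $b\in B$ be the member chosen from the preceding bundle. Each $i\in N_1$ in the bundle has $c_{ib}\le2c_{i\,l(i)}\le2p_i/3$, so $p_i\le3p_b$. Also $s_i\le2s_b$. The bundle thus contributes at most $12\delta s_bp_b$.

Next consider the first bundles in the lists of $l$. Their members in $N_1$ have $p_i\le3p_l/2$. The largest capacities of these bundles sum to at most $3s_l$. Together they contribute at most $9\delta s_lp_l$. Adding the two kinds of contribution gives (a). □

### 3.4 Bounding the service cost

An ordinary Benders cut from a dual solution $p$ gives $x_i$ the coefficient $s_ip_i$, which can far exceed what facility $i$ is able to save. To correct this, we lower the prices near facilities at which $x$ deviates from $L$. A hash value also reacts when a facility of $L$ is closed. We choose the sets below so that the capacity lost in that case pays for the lower prices.

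*Proof of Theorem 2.* Take $S$ from Lemma 4, fix a scenario, and apply Lemma 3 with the same $L$.

**Step 1: prices.** Let $V$ be the optimal cost of serving the scenario from $S$ when demand may also be left unserved at unit cost $\Delta>0$. Let $g$ be an optimal flow. We show $V\le300\,c\bar y$. Letting $\Delta\to\infty$ then proves both feasibility and the cost bound.

By duality, $V$ is the maximum of $\sum_j\lambda_jp_j-\sum_{i\in S}s_ip_i$ over 1-Lipschitz functions $p:I\cup J\to[0,\Delta]$. Every such $p$ is dual feasible. Conversely, optimal capacity multipliers $b_i\ge0$ yield the optimal function $p_v=\min\{\Delta,\min_{i\in S}(b_i+c_{iv})\}$.

We may assume $p\le V$. To see this, let $X(t)$ be the demand minus the capacity of $S$ in $\{p>t\}$. It is an integer, and $V=\int_0^\Delta X(t)\,dt$. Replace $p_v$ by the measure of $\{t\in[0,p_v):X(t)\ge1\}$. The new function is feasible and has value $\int\max\{X,0\}$. So it is optimal, and it is bounded by $V$.

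By complementary slackness, $p_j-p_l=c_{lj}$ whenever $g_{lj}>0$. Also, $l\in S$ is saturated whenever $p_l>0$. Put
$$q=\frac p{52},\qquad\lambda'_j=\lambda_j-\sum_{l\in L}g_{lj},\qquad w_j=\lambda'_jq_j+\frac{53}{52}\sum_{l\in L}c_{lj}g_{lj},\qquad W=\sum_{l\in S\setminus L}s_lp_l.$$
For every function $\phi$ with $0\le\phi\le q$,
$$\Lambda(\phi):=\sum_j\lambda_j\phi_j-\sum_{l\in L}s_l\phi_l=\sum_j\Big(\lambda'_j\phi_j+\sum_{l\in L}g_{lj}(\phi_j-\phi_l)\Big).\tag{11}$$
In particular,
$$\Lambda(q)=\frac{V+W}{52},\qquad\sum_jw_j\le\Lambda(q)+V\le2DV.\tag{12}$$

**Step 2: neighborhoods.** For $v\in I\cup J$ and $r\ge0$, define
$$\Gamma(v,r)=\sum_{j:\ c_{vj}+r\le4q_j}w_j,\qquad Z(v,r)=\{e:\ c_{ve}+\Gamma(v,r)/s_e\le r\}\in\mathcal Z.$$
If $r'\ge r+c_{vv'}$, the triangle inequality gives $\Gamma(v',r')\le\Gamma(v,r)$, and then
$$Z(v,r)\subseteq Z(v',r').\tag{13}$$
Write $\xi^{v,r}$ for $\xi^{Z(v,r)}$. For $b$ as in Lemma 3(b), that lemma and (13) give
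$$b(\xi^{v',r'})\le b(\xi^{v,r})+\eta\qquad\text{whenever }r'\ge r+c_{vv'}.\tag{14}$$
Finally, define
$$\psi_v=\int_0^{q_v}\big(1-|\xi^{v,r}|\big)\,dr,\qquad\mu_j=1-|\xi^{j,q_j}|,\qquad T_e=s_e\int_0^{q_e}d_e(\xi^{e,r})\,dr.$$

**Step 3: a Benders inequality.** The demand equations give
$$\lambda_j(q_j-\psi_j)=\sum_i\int_0^{q_j}y_{ij}(\xi^{j,r})\,dr.$$
For $r\le c_{ij}$, the integrand is at most $\bar y_{ij}$. For $c_{ij}<r\le q_j$, it is at most $y_{ij}(\xi^{i,r-c_{ij}})+\eta\lambda_j$ by (14), and $r-c_{ij}\le q_i$. Summing over $j$ and using the capacity constraints, we obtain
$$\sum_j\lambda_j(q_j-\psi_j)\le c\bar y+\sum_is_i\int_0^{q_i}x_i(\xi^{i,r})\,dr+\eta mDV.$$
The term of $i$ equals $T_i$ for $i\in N$. It equals $s_i(q_i-\psi_i)-T_i$ for $i\in L$. Hence
$$c\bar y\ge\Lambda(q)-\Lambda(\psi)+\sum_{l\in L}T_l-\sum_{i\in N}T_i-\eta mDV.\tag{15}$$

**Step 4: the loss $\Lambda(\psi)$.** By (14), $1-|\xi^{j,r}|\le\mu_j+\eta$ for $r\le q_j$. So $\psi_j\le q_j\mu_j+\eta V$.

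Now let $g_{lj}>0$. For $0\le r\le q_l-c_{lj}$, use instead $1-|\xi^{j,r}|\le1-|\xi^{l,r+c_{lj}}|+\eta$. The rest of $[0,q_j]$ has length at most $q_j-q_l+c_{lj}=\frac{53}{52}c_{lj}$. Thus $\psi_j-\psi_l\le\frac{53}{52}c_{lj}\mu_j+\eta V$. By (11),
$$\Lambda(\psi)\le\sum_jw_j\mu_j+\eta DV.\tag{16}$$

**Step 5: deviations pay for the loss.** Let $\gamma_e$ be the sum of $w_j$ over all $j$ with $e\in Z(j,q_j)$. We claim that
$$e\in Z(j,r),\ r\le q_j\quad\Longrightarrow\quad r\ge c_{ej}+\gamma_e/s_e.\tag{17}$$
Indeed, if also $e\in Z(j',q_{j'})$, then $c_{jj'}\le q_j+q_{j'}$. As $q$ is $\frac1{52}$-Lipschitz, this gives $q_j\le\frac{53}{51}q_{j'}$. So $c_{jj'}+r\le4q_{j'}$. Hence $\Gamma(j,r)\ge\gamma_e$, which proves (17).

Fix $j$ with $w_j>0$. Let $\emptyset=Z_0\subsetneq\dots\subsetneq Z_t=Z(j,q_j)$ be the distinct sets among $\emptyset$ and $Z(j,r)$, $0\le r\le q_j$. Lemma 3(b) with $b=1$ gives
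$$|\xi^{Z_{a-1}}|-|\xi^{Z_a}|\le\eta+\sum_{e\in Z_a\setminus Z_{a-1}}d_e(\xi^{Z_{a-1}}).\tag{18}$$

Let $e\in Z_a\setminus Z_{a-1}$. By (17), $0<\gamma_e/s_e\le q_j-c_{ej}\le q_e$. For $0\le r<\gamma_e/s_e$, (17) also shows $e\notin Z(j,r+c_{ej})$. Together with (13), this gives
$$Z(e,r)\subseteq Z(j,r+c_{ej})\subseteq Z_{a-1}.$$
By Lemma 3(b), $d_e(\xi^{Z_{a-1}})\le d_e(\xi^{e,r})+\eta$. Averaging over these $r$ yields $d_e(\xi^{Z_{a-1}})\le T_e/\gamma_e+\eta$.

Summing (18) over $a$, we get $\mu_j\le2\eta m+\sum_{e\in Z(j,q_j)}T_e/\gamma_e$. Multiply by $w_j$ and sum over $j$. By the definition of $\gamma_e$ and (12),
$$\sum_jw_j\mu_j\le\sum_{e\in I}T_e+4\eta mDV.$$
Substitute this and (16) into (15). The terms of $L$ cancel, leaving
$$c\bar y\ge\Lambda(q)-2\sum_{i\in N}T_i-6\eta mDV.\tag{19}$$

**Step 6: the remaining facilities.** For $i\in N$, we have $d_i(\xi^Z)\le\bar x_i$ for all $Z$. Moreover, $i\in Z(i,r)$ once $r\ge\Gamma(i,0)/s_i$, and then $d_i(\xi^{i,r})\le\eta$ by Lemma 3(a). So
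$$T_i\le\bar x_is_iq_i\qquad\text{and}\qquad T_i\le\bar x_i\Gamma(i,0)+\eta DV.$$
Take the partition of Lemma 4 for $p$. Use the first bound on $N_1$ and the second on $N_2$. Since $4q_j=p_j/13$, Lemma 4 and (12) give
$$\sum_{i\in N}T_i\le\frac{21\delta W}{52}+\delta\sum_jw_j+\eta mDV\le\frac{22\delta W+53\delta V}{52}+\eta mDV.$$
With (19), we conclude that
$$c\bar y\ge\frac{(1-44\delta)W+(1-106\delta)V}{52}-8\eta mDV\ge\frac V{178}-\frac V{500}\ge\frac V{300}.\qquad\square$$

## 4 Related Literature

The closest lower bounds are those of Kolliopoulos and Moysoglou. They cover relaxations in the original variables [14], the Sherali–Adams hierarchy and known families of cuts [15], and relaxations whose new variables are products of the original ones [16]. Theorem 1 places no restriction on the auxiliary variables.

Its proof descends from Rothvoß's lower bound for matchings [18] and its robust version by Braun and Pokutta [8]. The core hidden among random blocks comes from [18]. Our use of the linear growth of the cost in (5) follows [18] and Göös, Jain and Watson [11]. Lemma 1 is a direct-sum argument in the manner of Bar-Yossef et al. [4]. For $U=2$, deficient sets play the role of odd sets. The new step is Lemma 2 and the count that follows it, which work for every $U$, give the exact threshold $1/U$, and lose only a power of $U$.

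Bodur, Dash and Günlük [6] construct extended formulations of 0–1 sets whose single-variable split closure is integral. Their construction starts from an inner description of the relaxation, which can have exponential size. Split cuts on additional binary variables are studied in [10]. Bazzi et al. [5] give a quasi-polynomial formulation that approximates the knapsack cover inequalities, which corresponds to the case $c=0$.

Several ingredients of Section 3 are borrowed. Tree hashing is due to Wegman and Carter [21]. Opening the facilities with large $\bar x_i$ and passing to the residual demand follows [1, 9]. Lemma 4 combines the primal–dual method of Jain and Vazirani [12], ordered pruning as in Shmoys, Swamy and Levi [19], and the bundling of Shmoys and Tardos [20].

## 5 Concluding Remarks

Among formulations that do not depend on the opening costs, access to the metric separates quasi-polynomial from exponential size. For unit demands and a fixed capacity $U>300$, a gap of 300 needs size $2^{\Omega(n)}$ without the metric. With the metric, size $n^{O(\log n)}$ suffices.

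We do not know whether Theorem 2 holds with polynomial size. The only obstacle in our construction is the number $|\mathbb F|^H$ of seeds. We also leave open whether the dependence on $D$ can be removed. Finally, the robust lower bound for matchings was recently extended to semidefinite lifts [17], and it is natural to ask the same of Theorem 1.
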